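# Bounding the Number of Binary Issues Needed to Manipulate an Election

Claude

*Autonomous unpublished manuscript*

## Abstract

In election control through issue selection, a party chooses which issues voters take into account. For binary issues, Lu, Zhang, Rabinovich, Obraztsova and Vorobeychik gave polynomial-time algorithms for elections with very few voters, where one issue per rival candidate is enough. We determine how far these results extend.

Consider $n\ge3$ voters and $m\ge2$ candidates, and let $N=n(m-1)$. We prove that the number of binary issues needed to maximize a candidate's support can be $N^{(1/2-o(1))N}$, and that $N^{(1/2+o(1))N}$ always suffice. This holds whether ties favor the candidate or not, and however $n$ and $m$ grow. It extends the two-candidate bound of Alon et al.

When ties go against the candidate and the number of candidates is unbounded, we also obtain exact complexity thresholds. It is NP-hard to win three voters even if all voters can be won, and deciding whether the candidate can win the election is NP-complete for every fixed $n\ge4$.

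## 1 Introduction

Election control asks how an outside party can change the result of a vote by changing the conditions under which it is held. Lu et al. [9] introduced a model in which this party decides what the election is about. Voters and candidates hold positions on a list of issues, the party selects some of them, and each voter supports the candidate closest to her on the selected issues.

For example, suppose that a target candidate supports a new school, a new road and a new park, and that her only rival opposes all three. Each of three voters objects to exactly one project, a different one for each voter, and undecided voters go to the rival. A single issue wins two voters for the target. Winning the third requires all three issues, so that the objections offset one another. With more voters and rivals, how elaborate can such a package have to be?

The positive results of Lu et al. for binary issues rest on small packages being sufficient. With two candidates, one issue captures half of the optimal support. With $m$ candidates and ties broken against the target, their Agree On Issues algorithm wins any two voters who can be won together, and $m-1$ issues suffice for this. As a consequence, they can decide elections with up to three voters. We show that the third supporter is exactly where this approach ends.

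First, we find the number of binary issues that an optimal selection may require. For $n\ge3$ voters and $N=n(m-1)$, under either tie-breaking rule, it lies between
$$\left(\frac{cN}{\log^2N}\right)^{N/2}\qquad\text{and}\qquad 2^{n+m}(N+1)\,N^{N/2},$$
where $c>0$ is an absolute constant. In our examples, selecting every issue wins all the voters, and no other selection does. When ties go against the target, the number of issues needed thus jumps from $m-1$ with two voters to $m^{(3/2+o(1))m}$ with three.

Second, we show that computational hardness begins at the same point, when ties go against the target and $m$ is part of the input. For every fixed $n\ge3$, it is NP-hard to distinguish elections in which all voters can be won from those in which at most two can. The optimal approximation ratio is therefore exactly $2/n$, unless P = NP. In the same setting, deciding whether the target can win is NP-complete from four voters on.

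### 1.1 Related Work

**Issue Selection.** Lu et al. [9] prove hardness for binary issues with two candidates and many voters, and with three voters when ties favor the target. For the opposite tie-breaking rule, their study of a fixed number of voters ends with the algorithm for three. Estornell et al. [5] let the attacker reweight issues continuously, in which case a constant number of voters is tractable. Classical control problems [3] have also been studied with few voters [4].

**Accepted Ballots.** The closest result to our main theorem is due to Alon, Bredereck, Chen, Kratsch, Niedermeier and Woeginger [1]. They consider sets of proposals of which every voter supports more than half, and show that the smallest such set has worst-case size $n^{(1/2+o(1))n}$. In our terms, this is unanimity with two candidates and ties broken against the target. With more candidates there are $N$ constraints, one for each voter and rival. Lower bounds for general systems of $N$ constraints do not transfer directly, because the effect of an issue on these constraints must be a matrix of rank at most one.

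**Ill-Conditioned Matrices.** Like [1], we start from the matrices of Alon and Vu [2], which build on work of Håstad [8]. Connecting copies of such a construction in series along a grid is an idea used by Podolskii [10, 11] for polynomial threshold functions. In our setting it gives about $\max(n,m)^{N/2}$ issues, which for $n=m$ is only the square root of the answer. Our main additional step is to let the rows and the columns of the grid amplify at the same time, using the same cells (Lemma 3.5).

## 2 Selecting Binary Issues

An election has $n$ voters and $m\ge2$ candidates, each with a position in $\{0,1\}^\ell$. The target is $c_1$, and the other $r=m-1$ candidates are *rivals*. Throughout, $N=nr$.

A *selection* is a nonempty set $S$ of issues. Each voter votes for a candidate nearest to her in Hamming distance on $S$. On binary positions, every $l_p$ norm with finite $p$ gives the same comparisons. *Best-case* tie-breaking resolves ties in distance and in vote count in favor of $c_1$, and *worst-case* tie-breaking resolves them against $c_1$. Ties among rivals follow a fixed order.

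**Definition 2.1** ([9]). Binary Issue Selection Control (BISC) asks whether some selection makes $c_1$ the plurality winner. Binary Max Support (BMS) asks for a selection that maximizes the number of votes for $c_1$.

**Definition 2.2.** For a given tie-breaking rule, $L(n,m)$ is the least number such that every BMS instance with $n$ voters and $m$ candidates has an optimal selection of at most that size.

We describe an issue by a pair $(x,d)\in\{\pm1\}^n\times\{0,1\}^r$. Here $x_j=1$ if voter $j$ agrees with $c_1$ on the issue. Similarly, $d_i=1$ if rival $i$ *contests* the issue, that is, disagrees with $c_1$ on it. Every finite list of such pairs, with repetitions allowed, describes an election. The *margin* of $S$ is the $n\times r$ matrix
$$Y(S)=\sum_{(x,d)\in S}xd^{\top}.$$
Its entry $(j,i)$ is the distance from voter $j$ to rival $i$, minus her distance to $c_1$. So $S$ wins voter $j$ exactly when row $j$ is nonnegative (best case) or positive (worst case). A selection is *unanimous* if it wins every voter.

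We write $\mathbf 1$ and $J$ for the all-ones vector and matrix, $e_i$ for unit vectors, and $E_{ij}=e_ie_j^\top$. Inequalities between matrices and the inner product $\langle\cdot,\cdot\rangle$ are entrywise. The vector $\xi_j=\mathbf 1-2e_j$ describes an issue on which only voter $j$ disagrees with $c_1$. A *relation* among a list of vectors or matrices $R_0,\dots,R_t$ is a rational vector $z$ with $\sum_s z_sR_s=0$. Spans are over $\mathbb Q$, and $\log$ has base 2.

## 3 The Number of Selected Issues

We begin with the upper bound, which follows the standard argument for integer points in cones [12].

**Theorem 3.1.** *Every selection $S$ contains a selection of at most $2^{n+r}(N+1)N^{N/2}$ issues under which each voter has the same set of nearest candidates.*

*Proof.* Let $s\in\mathbb Z^K$ list the multiplicities of the $K\le2^{n+r}$ distinct pairs $(x,d)$ in $S$. For each voter, fix a candidate nearest to her under $S$. Her distance to any other candidate, minus her distance to the fixed one, is a linear function of the multiplicities. These functions form a matrix $B\in\{-1,0,1\}^{N\times K}$, and $s$ lies in the pointed cone $\{z\ge0:Bz\ge0\}$.

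An extreme ray of this cone with support $T$ is determined in $\mathbb R^T$ by $|T|-1$ independent rows of $B$. By Cramer's rule, it has an integer generator whose nonzero entries are, up to sign, minors of order $|T|-1\le\operatorname{rank}B\le N$. By Hadamard's inequality, these entries sum to at most $(N+1)N^{N/2}$.

By Carathéodory's theorem, $s=\sum_t\alpha_tg_t$ for at most $K$ such generators $g_t$, with all $\alpha_t>0$. Subtract a nonnegative integer from each $\alpha_t$ to bring it into $(0,1]$, and call the resulting vector $s'$. It is a nonzero integer vector with $0\le s'\le s$, and it has the required size. Finally, $Bs'\ge0$ is positive in exactly the same entries as $Bs$. ∎

Our main result is that the exponent in this bound is correct.

**Theorem 3.2.** *There is an absolute constant $c>0$ with the following property. Let $n\ge3$ and $m\ge2$. Put $\tau=\min(n,r)$ if $\min(n,r)<\log^2N$, and $\tau=1$ otherwise. For each tie-breaking rule, there is a binary election with $n$ voters, $m$ candidates and at least*
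$$(cN/\tau)^{N/2}$$
*issues, in which the set of all issues is the only unanimous selection.*

Since $\tau\le\log^2N$, the two theorems give the following.

**Corollary 3.3.** *Under either tie-breaking rule, uniformly over $n\ge3$ and $m\ge2$,*
$$\log L(n,m)=\tfrac12N\log N+O(N\log\log N).$$
*The error is $O(N)$ if $n$ or $m$ is bounded, or if $\min(n,r)\ge\log^2N$.*

The rest of this section proves Theorem 3.2.

### 3.1 From Cancelling Lists to Elections

Our constructions are systems of equations, whereas voters impose inequalities. The first lemma passes from one to the other without adding any voter or candidate.

Fix a nonnegative $n\times r$ matrix $\Lambda$ with no zero column. Call a cell *tight* if $\Lambda$ is positive there. The *weight* of an issue $(x,d)$ is $\langle\Lambda,xd^\top\rangle$. A nonempty list of issues *cancels* if its margin vanishes on every tight cell.

**Lemma 3.4.** *Let $Z$ be a cancelling list with one marked issue. Suppose that:*

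1. *every issue $(x,d)$ of $Z$ has weight zero, and $xd^\top$ is nonnegative on the cells that are not tight;*
2. *the marked issue is contested by a rival $i$ whose whole column is tight;*
3. *every cancelling sublist containing the marked issue has at least $H$ members.*

*Then there is an election with $n$ voters, $r$ rivals and at least $H$ issues whose only unanimous selection under best-case tie-breaking is the set of all issues. If $n\ge3$, there is also such an election for worst-case tie-breaking.*

*Proof.* Partition $Z$ into minimal cancelling sublists and keep the one containing the marked issue. We may thus assume that $|Z|\ge H$ and that no proper sublist of $Z$ cancels.

*Best case.* Use $Z$ as the list of issues. Since $Z$ cancels, condition 1 gives $Y(Z)\ge0$. If a selection $S$ has $Y(S)\ge0$, then $\langle\Lambda,Y(S)\rangle=0$ forces $S$ to cancel. Hence $S=Z$.

*Worst case.* Column $i$ of $Y(Z)$ is zero, so some issue $(x,d)\in Z$ with $d_i=1$ has $\sum_jx_j\le0$. Since $n\ge3$, the vector $x$ has at least two negative entries. Split their positions into two nonempty parts. Let $x'$ and $x''$ be the sign vectors that are negative exactly on the first and on the second part, so that $x'+x''=x+\mathbf1$. Replace this one issue $(x,d)$ by
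$$(x',d),\qquad(x'',d),\qquad(\mathbf1,\mathbf1-d),$$
omitting the last if $d=\mathbf1$. The new issues have total margin $xd^\top+J$. The set of all issues now has margin $Y(Z)+J>0$, so it is unanimous.

The first two new issues have positive weight, because $x'-x$ and $x''-x$ are nonnegative and nonzero, and column $i$ is tight. The third has positive weight because $\Lambda$ has no zero column. The weights of the new issues sum to $\langle\Lambda,J\rangle$, and all other issues have weight zero.

A unanimous selection $S$ has $Y(S)\ge J$, and so has total weight at least $\langle\Lambda,J\rangle$. It therefore contains all the new issues, and $Y(S)=J$ on the tight cells. Undoing the replacement in $S$ gives a cancelling sublist of $Z$, which must be $Z$ itself. ∎

### 3.2 Amplifying along Rows and Columns

We use the following theorem of Alon and Vu [2].

> For every $k$ there is an invertible $k\times k$ matrix with entries in $\{0,1\}$ whose inverse has an entry of absolute value at least $k^{k/2}2^{-O(k)}$.

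An *amplifier* of dimension $k\ge2$ is a set of $0/1$ vectors that spans a hyperplane $\varphi^\perp\subset\mathbb Q^k$ with $\varphi_1=1$. Its *gain* is $\varphi_2$. Let $g(k)$ be the largest absolute value of a gain in dimension $k$. Then
$$\log g(k)\ge\tfrac12k\log k-O(k).\tag{1}$$
To see this, take an Alon–Vu matrix $A$ of order $k-1$, and permute its rows so that the large entry is $(A^{-1})_{p1}$. Put the row $e_p^\top$ on top of $A$. The resulting columns span a hyperplane that omits $e_1$ and contains $(A^{-1})_{p1}e_1+e_2$. They form an amplifier with gain $-(A^{-1})_{p1}$.

A *rectangle* is a matrix $uw^\top$, where $u$ and $w$ are $0/1$ vectors. A *multiplier of strength $H$* is a list of rectangles $R_0\ne0,R_1,\dots,R_t$ such that some relation has $z_0\ne0$, and every relation has $|z_1|\ge H|z_0|$.

**Lemma 3.5.** *There are multipliers consisting of $a\times b$ rectangles, of strength*

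1. *$g(a-2)^b$, if $a\ge4$ and $b\ge1$;*
2. *$g(a-2)^{b-4}\,g(b-2)^{a-4}$, if $a,b\ge5$.*

*Proof.* We prove part 2 first. Put $\alpha=a-2$ and $\beta=b-2$, and call the first $\alpha$ rows and $\beta$ columns the *core*. Take amplifiers $U$ and $W$ of dimensions $\alpha$ and $\beta$, with normals $\varphi$ and $\psi$, whose gains $\rho$ and $\sigma$ satisfy $|\rho|=g(\alpha)$ and $|\sigma|=g(\beta)$.

*Stages.* Start with the rectangles $uw^\top$ for $u\in U$ and $w\in W$, placed in the core, together with $E_{11},E_{12},E_{21}$. Their span contains
$$(e_2-\rho e_1)(e_j-\psi_je_1)^\top\qquad\text{and}\qquad(e_i-\varphi_ie_1)(e_2-\sigma e_1)^\top.$$
Modulo this span, we therefore have
$$E_{2j}\equiv\rho E_{1j}\quad(3\le j\le\beta),\qquad\qquad E_{i2}\equiv\sigma E_{i1}\quad(3\le i\le\alpha).$$
Regard each such column $j$ as a stage with input cell $(1,j)$ and output cell $(2,j)$. Regard each such row $i$ as a stage with input $(i,1)$ and output $(i,2)$. Order the stages by taking columns $3,\dots,\beta$ and then rows $3,\dots,\alpha$.

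*Wires.* We join each output to the next input by a path of four cells. Let $\epsilon_k\in\{1,2\}$ have the parity of $k$. The paths are
$$(2,j),\ (\alpha+\epsilon_j,j),\ (\alpha+\epsilon_j,j+1),\ (1,j+1)\qquad(3\le j<\beta),$$
$$O_i,\ (i,\beta+\epsilon_i),\ (i+1,\beta+\epsilon_i),\ (i+1,1)\qquad(2\le i<\alpha),$$
where $O_2=(2,\beta)$ and $O_i=(i,2)$ for $i\ge3$. The inner cells of these paths are all distinct and lie outside the core.

Consecutive cells $P,Q$ of a path share a row or a column, so $E_P+E_Q$ is a rectangle. Add all these rectangles, and call the whole family $\mathcal R$. Modulo the span of $\mathcal R$, each input after the first is the negative of the preceding output. Hence
$$E_{\alpha2}\equiv\pm\rho^{\beta-2}\sigma^{\alpha-2}E_{13}.$$
So the list consisting of $R_0=E_{\alpha2}$, $R_1=E_{13}$ and $\mathcal R$ has a relation with $z_0=1$.

*All relations.* We now check that the row stages and column stages do not interfere. On the core, define
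$$F=\varphi p^\top+q\psi^\top,\qquad\text{where } p_1=p_2=q_1=q_2=0.$$
For any values of the remaining entries of $p$ and $q$, the matrix $F$ is orthogonal to every $uw^\top$ and to $E_{11},E_{12},E_{21}$. Moreover,
$$F_{1j}=p_j,\qquad F_{2j}=\rho p_j,\qquad F_{i1}=q_i,\qquad F_{i2}=\sigma q_i.$$
Thus the value of $F$ at each input is a separate free parameter.

Set $p_3=1$ and follow the stages in order. If an output has value $f$, give the next three cells of its path the values $-f,f,-f$. Set all remaining cells outside the core to zero. Then $F$ is orthogonal to all of $\mathcal R$, and
$$F_{13}=1,\qquad|F_{\alpha2}|=|\rho|^{\beta-2}|\sigma|^{\alpha-2}.$$
Taking the inner product of any relation with $F$ gives $z_1=-F_{\alpha2}z_0$. This proves part 2.

For part 1, let the core have $\alpha$ rows and all $b$ columns, and start only with the rectangles $ue_j^\top$ for $u\in U$ and $1\le j\le b$. Every column is now a stage of gain $\rho$. Join the stages by paths of the first kind for $1\le j<b$. The same argument applies with $R_0=E_{2b}$, $R_1=E_{11}$ and $F=\varphi p^\top$, where all entries of $p$ are free. ∎

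### 3.3 Issue Selection with Many Voters

To turn rectangles into issues, we must replace $0/1$ vectors by sign vectors of weight zero. This costs only logarithmically many coordinates. Write
$$k^-=k-1-4\lceil\log k\rceil.$$

**Lemma 3.6.** *If $k^-\ge1$, there are a positive vector $\mu\in\mathbb Z^k$ and a linear map $\pi:\mu^\perp\to\mathbb Q^{k^-}$ such that:*

1. *every $u\in\{0,1\}^{k^-}$ is the image of a sign vector $\hat u\in\mu^\perp$;*
2. *the kernel of $\pi$ is spanned by sign vectors, and is nonzero.*

*Proof.* Let $a=k^-$ and $h=\lceil\log k\rceil$. Write a vector as $(x_0;x_1,\dots,x_a;p)$, where $p$ consists of $h$ groups of four coordinates, numbered $0,\dots,h-1$. Let $\nu$ equal $2^t$ on group $t$, and put
$$\mu=(a;\mathbf1;\nu),\qquad\pi(x)_j=-\tfrac12(x_0+x_j).$$

Given $u$, let $|u|<2^h$ be its number of ones. Choose a sign vector $p$ whose sum on group $t$ is twice the $t$-th binary digit of $|u|$. Then $\hat u=(-1;\mathbf1-2u;p)$ is orthogonal to $\mu$, and $\pi(\hat u)=u$.

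The kernel consists of the vectors $(-\lambda;\lambda\mathbf1;p)$ with $\nu\cdot p=0$. We claim that the sign vectors in $\nu^\perp$ span $\nu^\perp$. Those with sum zero on every group span the $3h$-dimensional space of vectors with zero group sums. Those with sum $4$ on group $t$, sum $-2$ on group $t+1$ and sum zero on the other groups supply the remaining $h-1$ dimensions. Since we can use both $p$ and $-p$, the sign vectors $(-1;\mathbf1;p)$ with $\nu\cdot p=0$ span the kernel. ∎

**Lemma 3.7.** *If there is a multiplier of strength $H$ consisting of $n^-\times r$ rectangles, then the hypotheses of Lemma 3.4 can be met with $n$ voters, $r$ rivals and this $H$.*

*Proof.* Apply Lemma 3.6 with $k=n$ and set $\Lambda=\mu\mathbf1^\top$. Every cell is tight. Write the rectangles as $R_s=u_sw_s^\top$, and take a relation $z$ with $z_0\ne0$.

Every column of $\sum_sz_s\hat u_sw_s^\top$ lies in the kernel of $\pi$. So $z$ extends to a relation among the matrices $\hat u_sw_s^\top$ and the matrices $ye_i^\top$, where $y$ ranges over the sign vectors in the kernel. Scale this relation to be integral. For each term $\lambda\,xd^\top$ in it, put $|\lambda|$ copies of the issue $(\operatorname{sign}(\lambda)x,d)$ into $Z$. Mark one copy arising from $R_0$.

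The list $Z$ cancels, and conditions 1 and 2 hold. Given a cancelling sublist that contains the marked issue, apply $\pi$ to each column of its margin. This shows that the signed numbers of copies arising from the $R_s$ form an integer relation $z'$ among the rectangles, with $z_0'\neq0$. The sublist therefore has at least $|z'_1|\ge H$ members. ∎

### 3.4 Issue Selection with Many Candidates

The preceding construction uses some voters as padding, which we cannot afford when $n$ is small. We now pad with rivals instead, and give every voter an amplifier of her own.

**Lemma 3.8.** *Let $n\ge3$, and suppose that $k=r-2n+1$ is positive and satisfies $k^-\ge2$. Then the hypotheses of Lemma 3.4 can be met with $n$ voters, $r$ rivals and $H=g(k^-)^n$.*

*Proof.* Apply Lemma 3.6 in dimension $k$. Take an amplifier $U$ of dimension $k^-$, with normal $\varphi$ and $|\varphi_2|=\gamma:=g(k^-)$.

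*One block.* Form a list of sign vectors $y_0,y_1,\dots$ in $\mu^\perp$. It starts with $y_0=\hat e_2$ and $y_1=-\operatorname{sign}(\varphi_2)\hat e_1$. It continues with the vectors $\hat u$ for $u\in U$, and with all sign vectors in the kernel of $\pi$. Applying $y\mapsto\varphi\cdot\pi(y)$ shows that every relation among the $y_s$ satisfies
$$z_1=\gamma z_0.\tag{2}$$
Since $\pi(y_0+\gamma y_1)$ lies in the span of $U$, there is a relation $z^*$ with $z^*_0=1$. By adding a multiple of a relation $y+(-y)=0$ between kernel vectors, we may assume that $\sum_sz^*_s=0$.

Put $d_s=(\mathbf1+y_s)/2\in\{0,1\}^k$. Then $z^*$ is also a relation among the $d_s$. All the $d_s$ have the same inner product $M=\frac12\mu\cdot\mathbf1>0$ with $\mu$. Hence any relation among the $d_s$ has coefficient sum zero. It is then a relation among the $y_s$, and so satisfies (2).

*Rivals.* We use three kinds of rivals, $r$ in total, and set $\theta=(n-2)(M+1)$.

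| Rival | Range | Column of $\Lambda$ |
|---|---|---|
| main rival $i$ | $1\le i\le k$ | $\mu_i\mathbf1$ |
| balancing rival $j$ | $1\le j\le n$ | $\mathbf1+\theta e_j$ |
| linking rival $j$ | $1\le j<n$ | $e_j+e_{j+1}$ |

*Issues.* Choose a positive integer $D$ such that $z^{(j)}=D\gamma^{j-1}z^*$ is integral for all $1\le j\le n$. For each $j$ and $s$, put into $Z$ a total of $|z_s^{(j)}|$ copies of an issue labeled $(j,s)$. Its voter vector is $\operatorname{sign}(z_s^{(j)})\,\xi_j$. It is contested by exactly the following rivals:

- the main rivals indicated by $d_s$, and balancing rival $j$;
- linking rival $j$, if $s=1$ and $j<n$;
- linking rival $j-1$, if $s=0$ and $j>1$.

Mark one issue labeled $(1,0)$.

*Conditions 1 and 2.* Both $\xi_j$ and $\xi_{j+1}$ are orthogonal to $e_j+e_{j+1}$, so linking rivals contribute no weight. Up to sign, the weight of each issue is $(n-2)M+(n-2-\theta)=0$.

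The only cells that are not tight are those of a linking rival $j$ outside rows $j$ and $j+1$. The issues contested by this rival have voter vector $+\xi_j$ or $+\xi_{j+1}$, because $z_0^*,z_1^*>0$. These vectors are positive on the rows in question. This proves condition 1, and balancing rival 1 gives condition 2.

*Cancellation.* The margin of $Z$ vanishes on the main rivals because $\sum_sz_s^*d_s=0$, and on the balancing rivals because $\sum_sz_s^*=0$. On linking rival $j$ it equals $z_1^{(j)}\xi_j+z_0^{(j+1)}\xi_{j+1}$. The two coefficients are equal, so this vector vanishes in rows $j$ and $j+1$.

*Condition 3.* Take a cancelling sublist containing the marked issue, and let $w_s^{(j)}$ be its signed number of issues labeled $(j,s)$. The vectors $\xi_1,\dots,\xi_n$ are independent, since $J-2I$ is invertible for $n\ge3$. The main rivals therefore force each $w^{(j)}$ to be a relation among the $d_s$. By (2), $w_1^{(j)}=\gamma w_0^{(j)}$. The linking rivals force $w_0^{(j+1)}=w_1^{(j)}$. Thus $w_1^{(n)}=\gamma^nw_0^{(1)}\ge\gamma^n$. ∎

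### 3.5 Combining the Constructions

*Proof of Theorem 3.2.* For bounded $N$, take $c$ small and use the single issue $(\mathbf1,\mathbf1)$. So assume that $N$ is large. By (1),
$$\log g(k-\delta)\ge\tfrac12k\log k-O(k)\qquad\text{whenever }0\le\delta=O(k/\log k).\tag{3}$$
By Lemma 3.4, it is enough to obtain $\log H\ge\frac12N\log(N/\tau)-O(N)$.

**Case 1: $n,r\ge\log^2N$.** Use Lemma 3.7 with part 2 of Lemma 3.5. By (3),
$$\begin{aligned}\log H&=(r-4)\log g(n^--2)+(n^--4)\log g(r-2)\\&\ge\tfrac12N\log n+\tfrac12N\log r-O(N+n\log n+r\log r\log n).\end{aligned}$$
The main terms sum to $\frac12N\log N$, and the case assumption makes the error $O(N)$.

**Case 2: $r<\log^2N$.** Here $N/\tau=n$. Lemma 3.7 with part 1 of Lemma 3.5 gives
$$\log H=r\log g(n^--2)\ge\tfrac12N\log n-O(N).$$

**Case 3: $n<\log^2N$.** Here $N/\tau=r>N/\log^2N$. In Lemma 3.8 we have $k^-=r-O(\log^2N)$, so (3) gives
$$\log H=n\log g(k^-)\ge\tfrac12N\log r-O(N).\qquad∎$$

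At the price of doubling the electorate, the same number of issues can be necessary just to win.

**Corollary 3.9.** *For $n\ge3$ and $m\ge2$, there is an election with $m$ candidates and at least $(cN/\tau)^{N/2}$ issues that $c_1$ wins exactly when all issues are selected. It has $2n-1$ voters under worst-case tie-breaking, and $2n$ voters under best-case tie-breaking.*

*Proof.* In the elections constructed for Theorem 3.2, every issue is contested by some rival, since an uncontested issue would cancel on its own. Add $n-1$ voters (worst case) or $n$ voters (best case) who disagree with $c_1$ on every issue. Under any selection, they all vote for the same rival. So $c_1$ wins exactly when she receives all $n$ original votes. ∎

## 4 Elections with Few Voters

### 4.1 Issue Selection with 1 and 2 Voters

We first cover the values of $n$ excluded from Theorem 3.2. The next observation is the argument behind the Agree On Issues algorithm of Lu et al.

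**Lemma 4.1** ([9]). *Under worst-case tie-breaking, a set $T$ of one or two voters can be won if and only if each rival contests some issue on which all of $T$ agrees with $c_1$.*

*Proof.* If $S$ wins $T$, then $\sum_{j\in T}Y(S)_{ji}>0$ for each rival $i$. So some issue with $d_i=1$ has $\sum_{j\in T}x_j>0$. As $|T|\le2$, this means that $x_j=1$ throughout $T$. Conversely, selecting one such issue per rival wins $T$. ∎

**Theorem 4.2.** *Under worst-case tie-breaking, $L(1,m)=L(2,m)=m-1$. Under best-case tie-breaking, $L(1,m)=1$ and $\log L(2,m)=\frac12m\log m+O(m)$.*

*Proof.* In the worst case, Lemma 4.1 gives the upper bound, and the issues $(\mathbf1,e_1),\dots,(\mathbf1,e_r)$ give the lower bound.

In the best case, a selection that wins voter $j$ contains an issue with $x_j=1$ or $d=0$. That issue wins her on its own, as observed in [9]. It remains to consider two voters who can both be won, but not by a single issue. Then no issue has $d=0$ or $x=(1,1)$. Adding the two rows of the margin shows that a unanimous selection uses only issues with $x=\pm(1,-1)$.

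Run the proof of Theorem 3.1 with $c_1$ as the fixed candidate of both voters. The matrix $B$ has rank at most $r$, so $2^{r+2}(r+1)r^{r/2}$ issues suffice.

For the lower bound, let $r\ge2$ and let $U$ be an amplifier of dimension $r$ with absolute gain $g(r)$. Take an integer relation among $e_2,e_1$ and $U$ in which $e_2$ has a nonzero coefficient. Turn each term $\lambda d$ into $|\lambda|$ copies of $(\operatorname{sign}(\lambda)(1,-1),d)$, and mark a copy arising from $e_2$. Lemma 3.4 applies with $\Lambda=J$ and $H=g(r)$. ∎

### 4.2 Max Support with 3 or More Voters

From now on, tie-breaking is worst-case. Applying Lemma 4.1 to all voters and all pairs of voters wins at least $\min(\mathrm{OPT},2)$ votes in polynomial time. This is a $2/n$-approximation for BMS, and we show that it cannot be improved.

We use perfect hash families [6]. Let $\mathcal F$ be a family of maps from $\{1,\dots,n\}$ to $\{1,2,3\}$ such that every triple is mapped bijectively by some member. Given a three-voter election $\mathcal E$, we build an election $\mathcal E_{\mathcal F}$ with $n$ voters. It has a separate copy of the issues and rivals of $\mathcal E$ for each $f\in\mathcal F$. Rivals contest no issues outside their own copy. On copy $f$, voter $j$ takes the positions of voter $f(j)$ of $\mathcal E$.

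**Lemma 4.3.** *If $\mathcal E$ has a unanimous selection, then so does $\mathcal E_{\mathcal F}$. Every selection that wins three voters of $\mathcal E_{\mathcal F}$ contains a unanimous selection of some copy of $\mathcal E$.*

*Proof.* Let $S_f$ be the part of a selection $S$ in copy $f$. The margins of voter $j$ against the rivals of that copy form row $f(j)$ of $Y(S_f)$, computed in $\mathcal E$. For the first claim, let every $S_f$ be unanimous. For the second, take a map $f$ that is bijective on the three voters. All rows of $Y(S_f)$ are then positive. ∎

**Theorem 4.4.** *For every fixed $n\ge3$, with worst-case tie-breaking and $m$ part of the input, it is NP-hard to distinguish BMS instances with optimum $n$ from those with optimum at most 2. Hence, unless P = NP, no polynomial-time algorithm has approximation ratio greater than $2/n$.*

*Proof.* We reduce from Exact Cover by 3-Sets [7]. Build a three-voter election $\mathcal E$ with one rival per element. For each set $A$, include the issue $(\xi_1,\mathbf1_A)$, where $\mathbf 1_A$ is the indicator vector of $A$. Include also one issue $(\xi_2,\mathbf1)$ and one issue $(\xi_3,\mathbf1)$.

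Given a selection, let $a_i$ be the number of selected sets containing element $i$. Let $b,b'\in\{0,1\}$ indicate whether the last two issues are selected. The three margins against rival $i$ are
$$-a_i+b+b',\qquad a_i-b+b',\qquad a_i+b-b'.$$
If all are positive, adding them in pairs gives $a_i,b,b'\ge1$. Then $b=b'=1$, and the first margin forces $a_i=1$. Conversely, these values make all three margins equal to 1. So $\mathcal E$ has a unanimous selection if and only if there is an exact cover.

Now apply Lemma 4.3, with one map for each triple of voters. ∎

In particular, the $1/2$-approximation of [9] for two candidates has no constant-factor counterpart for arbitrarily many candidates under worst-case tie-breaking, unless P = NP. The same gap holds unconditionally for selections of limited size.

**Corollary 4.5.** *Let $n\ge3$, and suppose that $t=\lfloor(m-1)/\lceil12\ln n\rceil\rfloor\ge1$. Under worst-case tie-breaking, there is an election with $n$ voters and $m$ candidates in which all voters can be won, but every selection of fewer than $(ct)^{3t/2}$ issues wins at most two.*

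*Proof.* A random map is bijective on a given triple with probability $2/9$. Since $\binom n3(7/9)^{12\ln n}<1$, there is a suitable family $\mathcal F$ with $\lceil12\ln n\rceil$ members. Apply Lemma 4.3 to the election of Theorem 3.2 with three voters and $t$ rivals, for which $\tau\le3$. Duplicate a rival as often as needed to reach $m$ candidates. ∎

### 4.3 Control with 4 or More Voters

Lu et al. solve BISC with three voters because the target then wins exactly when she has at least two votes. With four voters, two votes suffice only if the other two voters choose different rivals. Arranging this split is hard.

**Theorem 4.6.** *For every fixed $n\ge4$, BISC with $n$ voters, worst-case tie-breaking and $m$ part of the input is NP-complete.*

*Proof.* Membership in NP is immediate. We reduce from Vertex Cover [7]. Given a graph and a bound $k$, add a disjoint triangle, and let $G$ consist of two disjoint copies of the result. Put $K=2(k+2)$. The minimum vertex cover of $G$ has size at most $K$ for a yes-instance, and at least $K+2$ for a no-instance.

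Create one issue per vertex of $G$, and $K-1$ budget issues. There is a rival $c_e$ for each edge $e$, and there are two further rivals $y$ and $z$. One voter is called the *swing voter*. The positions are as follows.

| | Vertex issues | Budget issues |
|---|---|---|
| target $c_1$ | 1 | 1 |
| rival $z$ | 0 | 0 |
| rival $y$ | 1 | 0 |
| rival $c_e$ | 0 on the ends of $e$, 1 elsewhere | 1 |
| swing voter | 0 | 1 |

Let $t=\lfloor n/2\rfloor\ge2$. Besides the swing voter, place $t$ voters at the position of $c_1$ and $t-1$ voters at the position of $z$. If $n$ is odd, place one more voter at the position of $y$.

Consider a selection consisting of a vertex set $U$ and $b$ budget issues. If $b=0$ or $U$ is not a vertex cover, then some rival coincides with $c_1$ on the selection, and $c_1$ receives no votes. So suppose that $b\ge1$ and that $U$ is a cover. Each of $c_1,y,z$ then differs on the selection from every other candidate, and receives the votes placed at its position.

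The swing voter has distance $|U|$ to $c_1$, distance $|U|+b$ to $y$, and distance $b$ to $z$. Her distance to the nearest $c_e$ is $|U|-2$, because $U$ contains both ends of some triangle edge.

For a no-instance, $|U|-2\ge K>b$, so she votes for $z$. Then $z$ ties with $c_1$ at $t$ votes, and $c_1$ loses.

For a yes-instance, choose a cover with $|U|\le K$, together with all the budget issues. Then $|U|-2<b$, so she votes for some $c_e$. Every rival has at most $\max(t-1,1)<t$ votes, and $c_1$ wins. ∎

## 5 Conclusion

We have found the number of binary issues needed to maximize support, to leading order in the exponent, for all numbers of voters and candidates and for both tie-breaking rules. From three voters on, this exponent matches the Hadamard bound for $n(m-1)$ unstructured constraints, even though each issue contributes a matrix of rank at most one.

Under worst-case tie-breaking and with arbitrarily many candidates, the algorithms of Lu et al. cannot be extended to a third supporter or to a fourth voter, unless P = NP. It remains open whether the factor $\tau$ in Theorem 3.2 can be removed. It matters only when $\min(n,m)$ is unbounded but at most of order $\log^2N$.
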